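# An elementary proof that the Spectral-Grassmann Wasserstein distance is a metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Germain, Flamary, Kostic and Lounici compare dynamical systems by optimal transport between the spectral data of their transfer operators. Their main theorem states that the resulting distance, SGOT, is a metric on non-defective operators of bounded rank. Their proof constructs a complete separable Grassmann space and then invokes the general theory of Wasserstein spaces. We give a self-contained proof in three paragraphs, using only linear algebra and Minkowski's inequality for finite sums. Its main step reads the range and kernel of each spectral projector from the corresponding atom. The argument needs neither separability nor a common bound on the ranks, and it applies to every real exponent $p\ge1$.

## 1 Introduction

A transfer operator describes a possibly nonlinear dynamical system through the linear evolution of its observables. Its eigenvalues encode decay rates and frequencies, and its eigenfunctions describe the modes that carry them. Estimators built from trajectories typically have finite rank and need not be normal. Classifying or averaging systems therefore calls for a distance between operators of this kind.

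**Comparing operators by optimal transport.** Germain et al. (2025) attach to each operator a probability measure with one atom per nonzero eigenvalue. An atom records the eigenvalue and a subspace of Hilbert-Schmidt operators built from its left and right eigenfunctions. Spectral-Grassmann Optimal Transport (SGOT) is the Wasserstein distance between these measures, and their Theorem 1 states that it is a metric on operators.

**Proving the metric property.** The only proof of this theorem known to us is the original one, which consists of four propositions and two lemmas. It shows that orthogonal projectors of bounded rank form a closed set, deduces that the ground space is complete and separable, and applies Theorem 6.18 of Villani (2009). It also takes for granted that the atoms determine the operator. This needs an argument, because an atom records a subspace of operators rather than a spectral projector. Appendix A discusses earlier work further.

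**Contributions.** We prove the theorem, stated in Section 3, without any topological property of the Grassmannian and without citing any theorem of optimal transport. Two identities for ranges and kernels recover the operator from its atoms. The metric axioms involve at most three operators, hence finitely many atoms, so the classical gluing of two matrices finishes the proof. The complete argument is in Appendix B. The finite-sample bound of Germain et al. (2025, Theorem 2) is a separate result and is not treated here.

## 2 Background

**Spectral decomposition.** Let $\mathcal H$ be a complex Hilbert space, with inner product linear in its second argument, and write $f\otimes g$ for the operator $h\mapsto\langle g,h\rangle f$. A bounded finite-rank operator $T$ is *non-defective* if

$$
T=\sum_{j\in[\ell]}e^{\lambda_j}Q_j, \tag{1}
$$

where the numbers $e^{\lambda_j}$ are distinct and the $Q_j$ are nonzero bounded idempotents with $Q_iQ_j=0$ for $i\ne j$. These are the nonzero eigenvalues of $T$ and its spectral projectors, which may be oblique. The right and left eigenspaces for $e^{\lambda_j}$ are $\operatorname{Im}Q_j$ and $\operatorname{Im}Q_j^*$. Both have dimension $m_j=\operatorname{rank}Q_j$.

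**Grassmann distance.** Let $\mathcal G$ be the set of finite-dimensional subspaces of the Hilbert space $\mathrm{HS}(\mathcal H)$ of Hilbert-Schmidt operators. Writing $\Pi_{\mathcal V}$ for the orthogonal projector of $\mathrm{HS}(\mathcal H)$ onto $\mathcal V\in\mathcal G$, set

$$
d_{\mathcal G}(\mathcal V,\mathcal V')=\|\Pi_{\mathcal V}-\Pi_{\mathcal V'}\|_{\mathrm{HS}}.
$$

**Discrete optimal transport.** Let $\mu=\sum_i a_i\delta_{z_i}$ and $\mu'=\sum_j a'_j\delta_{z'_j}$ be finitely supported probability measures. A *plan* between them is a nonnegative matrix $P$ with row sums $a_i$ and column sums $a'_j$. For a ground cost $d$ and $p\ge1$,

$$
W_{d,p}(\mu,\mu')=\min_{P}\Big(\sum_{i,j}P_{ij}\,d(z_i,z'_j)^p\Big)^{1/p}. \tag{2}
$$

The minimum exists because the plans form a compact set of matrices containing $(a_ia'_j)_{i,j}$.

## 3 The metric property of SGOT

**Problem setting and conventions.** Let $\mathcal S(\mathcal H)$ be the set of non-defective finite-rank operators, and let $\mathcal S_r(\mathcal H)$ consist of those of rank at most $r$. The original statement leaves three points implicit. We make them explicit while allowing every choice of logarithms and bases.

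**(C1, Logarithms and eigenfunctions)** For each operator $T$, fix once and for all the logarithms $\lambda_j$ in (1), a basis $(f_{js})_{s\in[m_j]}$ of $\operatorname{Im}Q_j$, and a basis $(g_{js})_{s\in[m_j]}$ of $\operatorname{Im}Q_j^*$. The bases may be biorthogonal, orthonormal, or neither. Define subspaces, atoms and weights by

$$
\mathcal V_j=\operatorname{span}\{f_{js}\otimes g_{js}:s\in[m_j]\},\qquad z_j=(\lambda_j,\mathcal V_j),\qquad a_j=\frac{m_j}{m_1+\dots+m_\ell}. \tag{3}
$$

**(C2, Eigenvalue distance)** Let $d_{\mathrm{val}}$ be any metric on $\mathbb C$. This covers the modulus $|\lambda-\lambda'|$ and the polar-coordinate distance of Germain et al. (2025), which compares decay rates and frequencies.

**(C3, Zero operator)** Formula (3) gives no atom when $T=0$. To include this operator, set $\ell=1$, $\lambda_1=0$, $Q_1=0$ and $a_1=1$. The bases are then empty, $\mathcal V_1=\{0\}$, and (1) still holds.

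**Main result.** In every case the atoms of an operator are distinct and their weights are positive. The following statement contains Theorem 1 of Germain et al. (2025), where $\mathcal H$ is separable, $p$ is an integer and the rank is at most $r$.

**Theorem 1.** *Let $\mathcal H$ be a complex Hilbert space, $p\in[1,\infty)$ and $\eta\in(0,1)$. With conventions (C1)–(C3), put*

$$
\mu(T)=\sum_{j\in[\ell]}a_j\delta_{z_j},\qquad
d_\eta\big((\lambda,\mathcal V),(\lambda',\mathcal V')\big)=\eta\,d_{\mathrm{val}}(\lambda,\lambda')+(1-\eta)\,d_{\mathcal G}(\mathcal V,\mathcal V').
$$

*Then*

$$
d_{\mathcal S}(T,T')=W_{d_\eta,p}\big(\mu(T),\mu(T')\big)
$$

*is a metric on $\mathcal S(\mathcal H)$, and hence on each $\mathcal S_r(\mathcal H)$.*

The proof is in Appendix B. Its main observation is that the ranges of the operators in $\mathcal V_j$ add up to $\operatorname{Im}Q_j$, while their kernels intersect in $\operatorname{Ker}Q_j$. The two remarks below are not used in it.

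**Other ground metrics.** The proof uses nothing about $d_\eta$ beyond its being a metric on $\mathbb C\times\mathcal G$. For example, the operator norm may replace the Hilbert-Schmidt norm in $d_{\mathcal G}$.

**Repeated eigenvalues.** The bases in (C1) have to be fixed, because the value of SGOT can depend on them. Take $\mathcal H=\mathbb C^2$, $T=I$ and $T'=e_1\otimes e_1$, with both logarithms equal to $0$. Each measure has one atom. If $\mathcal V$ is the subspace attached to $T$, then

$$
d_{\mathcal S}(T,T')=(1-\eta)\big(3-2\|\Pi_{\mathcal V}T'\|_{\mathrm{HS}}^2\big)^{1/2}.
$$

Using $(e_1,e_2)$ as both left and right basis for $T$ gives $\Pi_{\mathcal V}T'=T'$ and distance $1-\eta$. Using $(e_1\pm e_2)/\sqrt2$ gives $\Pi_{\mathcal V}T'=I/2$ and distance $\sqrt2\,(1-\eta)$. Theorem 1 holds for either choice.

To remove this dependence, one can replace $\mathcal V_j$ by the span of all $f\otimes g$ with $f\in\operatorname{Im}Q_j$ and $g\in\operatorname{Im}Q_j^*$. This changes nothing at simple eigenvalues, and the same proof applies.

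## 4 Conclusion

SGOT is a metric because each atom determines one term of the spectral decomposition and finite transport plans can be composed. The original proof also shows that the ambient Wasserstein space is complete and separable. Those facts may be useful in studying barycenters, but the metric theorem neither asserts nor requires them.

## Appendix A: Related work

**Transport between spectral decompositions.** Redman et al. (2024) transport Koopman eigenvalues alone, which gives a pseudo-metric on operators. Antonini and Cavalletti (2021) represent density operators by measures on a Grassmannian. Their projectors are orthogonal, so each is determined by its range. An oblique projector also requires its kernel, and (4) below recovers both.

The SGOT construction and the metric theorem are due to Germain et al. (2025), whose Appendix C is the closest earlier proof. Like them, we obtain the metric axioms for $d_{\mathcal G}$ from the embedding $\mathcal V\mapsto\Pi_{\mathcal V}$. Germain et al. (2026) use a variant, with atoms at eigenvalue-projector pairs, as a divergence for dictionary learning.

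**Triangle inequality for Wasserstein distances.** The standard proof on Polish spaces glues two couplings (Villani, 2003, Theorem 7.3 and Lemma 7.6). Clément and Desch (2008) treat separable metric spaces, and Golse (2023) argues by Kantorovich duality on Polish spaces. Using any of these would still require a topological property of the ground space.

For finite supports, gluing is an explicit formula (Peyré and Cuturi, 2019, Section 2.4). The last paragraph of our proof writes out this classical argument, and we claim no novelty for it. What we add is the observation that it suffices for SGOT, together with the recovery of the projectors in (4).

## Appendix B: Proof of Theorem 1

Primes indicate the data attached to the operators $T'$ and $T''$.

**Ground metric and symmetry.** The operator $\Pi_{\mathcal V}-\Pi_{\mathcal V'}$ has finite rank and vanishes exactly when $\mathcal V=\mathcal V'$. Since $\|\cdot\|_{\mathrm{HS}}$ is a norm, $d_{\mathcal G}$ is a metric, and therefore so is $d_\eta$. By (2), $d_{\mathcal S}$ is finite and nonnegative. Transposing plans shows that it is symmetric, and the diagonal plan gives $d_{\mathcal S}(T,T)=0$.

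**Separation.** For nonzero $f$ and $g$, the operator $f\otimes g$ has range $\mathbb Cf$ and kernel $g^\perp$. For a linear space of operators, the sum of the ranges and the intersection of the kernels can be computed on any spanning set. Hence (3) gives

$$
\begin{aligned}
\sum_{A\in\mathcal V_j}\operatorname{Im}A&=\sum_s\mathbb Cf_{js}=\operatorname{Im}Q_j,\\
\bigcap_{A\in\mathcal V_j}\operatorname{Ker}A&=\bigcap_s g_{js}^{\perp}=(\operatorname{Im}Q_j^*)^\perp=\operatorname{Ker}Q_j.
\end{aligned} \tag{4}
$$

An idempotent is determined by its range and kernel, so $\mathcal V_j$ determines $Q_j$. By (1), the set of atoms therefore determines $T$. Now suppose $d_{\mathcal S}(T,T')=0$, and let $P$ be an optimal plan. Then $z_i=z'_j$ whenever $P_{ij}>0$. All weights are positive, so every row and every column of $P$ has a positive entry. Thus $T$ and $T'$ have the same set of atoms, and $T=T'$.

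**Triangle inequality.** Let $P$ and $R$ be optimal plans for $(\mu(T),\mu(T'))$ and $(\mu(T'),\mu(T''))$. Since $a'_j>0$, we may set

$$
\Gamma_{ijk}=\frac{P_{ij}R_{jk}}{a'_j},\qquad\text{so that}\qquad\sum_k\Gamma_{ijk}=P_{ij},\qquad\sum_i\Gamma_{ijk}=R_{jk}.
$$

The matrix $(\sum_j\Gamma_{ijk})_{i,k}$ has row sums $a_i$ and column sums $a''_k$, so it is a plan between $\mu(T)$ and $\mu(T'')$. Using this plan, then the triangle inequality for $d_\eta$ and Minkowski's inequality, we obtain

$$
\begin{aligned}
d_{\mathcal S}(T,T'')
&\le\Big(\sum_{i,j,k}\Gamma_{ijk}\,d_\eta(z_i,z''_k)^p\Big)^{1/p}\\
&\le\Big(\sum_{i,j,k}\Gamma_{ijk}\,d_\eta(z_i,z'_j)^p\Big)^{1/p}+\Big(\sum_{i,j,k}\Gamma_{ijk}\,d_\eta(z'_j,z''_k)^p\Big)^{1/p}\\
&=d_{\mathcal S}(T,T')+d_{\mathcal S}(T',T'').\qquad\blacksquare
\end{aligned}
$$
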